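# CUBE ROOT ASYMPTOTICS FOR UNRESTRICTED ASYNERGISTIC RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

Key Words: Asynergy; Dose-Response; Maximum Rank Correlation; Cube Root Asymptotics; Ground States.

## ABSTRACT

An asynergistic response surface has flat contours that need not be parallel. The Asynergymax estimator fits these contours by maximizing a rank correlation, and it is known to be consistent when confined to a compact, finite dimensional family. We study the exact maximizer over all contour families, for any fixed number of agents. It is strongly consistent on any range of levels where the design density is positive and the mean score increases strictly. Suppose also that, on this range, the design density is continuous and the contour intercepts and mean score have positive continuous derivatives. For bounded scores, such as ranks, the error is then of order $n^{-1/3}$ at a point and $(\log n/n)^{1/3}$ uniformly on compact sets, and both rates are minimax. Under the same smoothness and a local variance and moment condition, the pointwise error has a non-Gaussian limit law, given by the unique minimizing path in a Gaussian field. For two agents the estimator can be computed exactly in $O(n^2\log n)$ operations.

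## 1. INTRODUCTION

Consider two analgesics. Suppose that 10 mg of the first gives the same relief as 5 mg of the second, while 20 mg of the first matches 20 mg of the second. If the drugs do not interact, the segment joining each pair of equivalent doses is a contour of the response surface. The two segments have different slopes, so no single relative potency describes the drugs. One must estimate the whole curve that matches each dose of one drug to the equivalent dose of the other.

For $p\ge2$ agents and $a\in(0,\infty)^p$, let $\Delta(a)=\{\mathbf x\in\mathcal R_+^p:\sum_jx_j/a_j\le1\}$. We call the face on which equality holds the contour with intercepts $a$.

**Definition 1.** *Let $\mathcal A$ be the set of $\alpha=(\alpha_1,\dots,\alpha_p)$ such that $\alpha_1(z)=z$ and each $\alpha_j$ is an increasing homeomorphism of $\mathcal R_+$. The level $\psi(\mathbf x;\alpha)$ of a dose combination $\mathbf x\neq0$ is the unique $z$ for which $\mathbf x$ lies on the contour with intercepts $\alpha(z)$. A surface is asynergistic if it is an increasing function of such a level.*

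Donohue, Abramson & Gamst (2008) proposed to estimate the true curve $\alpha_0$ by maximizing the rank correlation between responses and levels over $\mathcal A$. Their consistency theorem concerns a smaller problem. Each $\alpha_j$ must be a combination of finitely many known functions, with coefficients in a compact set, and no rate or limit distribution is given.

We treat the unrestricted estimator, which has no basis, penalty or bandwidth. Under the assumptions of Section 4 we prove its consistency, its optimal pointwise and uniform rates, and its limit distribution. To our knowledge, these are the first such rates and the first pointwise limit law for a rank correlation estimator maximized over an infinite dimensional class.

Section 2 reviews earlier work. Section 3 defines the estimator and computes it for two agents. Section 4 states the asymptotic results, which are proved in the appendix.

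## 2. REVIEW OF EXISTING RESULTS

Three lines of work bear on the problem.

### 2.1. PARAMETRIC INDICES

Parallel contours give the monotonic linear index model. Han (1987) introduced maximum rank correlation for this model, Sherman (1993) proved asymptotic normality, and Cavanagh & Sherman (1998) treated the criterion used here. Fan et al. (2020) let the number of coefficients grow. Balabdaoui et al. (2019) obtained the rate $n^{-1/3}$ in $L_2$ for least squares. In all of these papers the shape of the contours is determined by finitely many parameters.

### 2.2. NONPARAMETRIC INDICES

Matzkin (1991) proved strong consistency of a rank correlation maximizer over monotone, concave functions that are homogeneous of degree one. Homogeneity forces flat contours to be parallel. Breunig & Martin (2021) derived $L_2$ rates for a sieve version of the Cavanagh–Sherman criterion. Their result requires a choice of sieve dimension and assumes that the criterion is comparable to its quadratic approximation.

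Kereta et al. (2021) and Wu & Maggioni (2024) studied functions whose level sets are hyperplanes normal to an unknown curve. Their estimators work within slices of the response. At a fixed noise level, their general risk bounds contain an approximation term that does not vanish with $n$.

### 2.3. CUBE ROOT LIMITS AND RANDOM MINIMIZERS

A single contour leads to a Gaussian process with quadratic drift, as in Kim & Pollard (1990). Here there is a continuum of contours, coupled by the requirement that they not cross, so the limit problem concerns a path on the whole line. As in Groeneboom et al. (2001), we prove tightness and then identify the limit by uniqueness.

Several other ideas are borrowed. Our rate proof follows the pattern of De Giorgi's improvement of flatness for minimal surfaces. Our uniqueness proof uses stretches of weak noise that force minimizers together, a device from the theory of the random Burgers equation (E et al., 2000; Iturriaga & Khanin, 2003). We combine it with a one-parameter perturbation of the noise, in the spirit of Aizenman & Wehr (1990).

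## 3. MAXIMIZING OVER ALL CONTOUR FAMILIES

Let $(\mathbf x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf x,Y)$, where $\mathbf x$ has a Lebesgue density $q$ on $\mathcal R_+^p$. Write $R_n$ for rank in the sample. Braces around a statement denote its indicator, and $|\cdot|$ is the maximum norm.

We allow two kinds of scores. Either $M_i=M(Y_i)$ for a fixed function $M$, or $M_i=R_n(Y_i)/n$, in which case $M$ denotes the distribution function of $Y$. Put
$$G_n(\alpha)=\sum_{i=1}^nM_i\,R_n\big(\psi(\mathbf x_i;\alpha)\big).\tag{1}$$
Call $\alpha$ *tie-free* if none of its contours contains two design points. The *Asynergymax estimator* $\hat\alpha$ is any measurable maximizer of (1) over the tie-free members of $\mathcal A$. The maximum is attained because (1) takes finitely many values. With rank scores, $\hat\alpha$ gives the ordering sought in equation (6) of Donohue et al. (2008).

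Those authors approximate the maximizer by a grid search. For two agents it can be found exactly by a standard dynamic program for monotone staircases.

**Proposition 2.** *If $p=2$, then almost surely a maximizer can be computed with $O(n^2\log n)$ arithmetic operations and comparisons.*

*Proof.* Two points that are comparable coordinatewise have the same order under every $\alpha$. For any other pair, say $x_{i1}<x_{k1}$ and $x_{i2}>x_{k2}$, let $(c,d)$ be the intercepts of the line through them. If $\alpha_2(c)>d$, the contour through $\mathbf x_k$ is steeper than this line, so $\mathbf x_k$ ranks above $\mathbf x_i$. If $\alpha_2(c)<d$, the order is reversed. Up to a constant, therefore, $G_n(\alpha)=\sum_lw_l\{\alpha_2(c_l)>d_l\}$, where $l$ runs over these pairs and $w_l=M_k-M_i$.

Almost surely the $c_l$ are distinct, as are the $d_l$. Sort by $c_l$. For $y>0$ not among the $d$'s, let $F_l(y)$ be the best sum of the first $l$ terms subject to $\alpha_2(c_l)\le y$. Then
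$$F_l(y)=\max_{y'\le y}\big[F_{l-1}(y')+w_l\{y'>d_l\}\big].$$
Store the jumps of this nondecreasing step function in a balanced search tree. A positive weight inserts a jump $w_l$ at $d_l$. A negative weight removes the first $|w_l|$ units of jump to the right of $d_l$, or all of them if there are fewer. Each jump is inserted and deleted at most once, and each step shortens at most one further jump, so the total cost is $O(n^2\log n)$.

In the backward pass take $y'=y$, unless $y$ lies in the interval flattened at step $l$, in which case take $y'$ just below $d_l$. Perturb the chosen values to increase strictly, and interpolate linearly. □

## 4. RATES OF CONVERGENCE AND A LIMIT LAW

Write $\psi_0=\psi(\cdot;\alpha_0)$. Fix an open interval of levels $J\subset(0,\infty)$, and call $\{\mathbf x:\psi_0(\mathbf x)\in J\}$ the band. We use the following assumptions.

- (B0) $\mathbf E|M(Y)|<\infty$ and $\mathbf E[M(Y)|\mathbf x]=H(\psi_0(\mathbf x))$, where $\alpha_0\in\mathcal A$ and $H$ is nondecreasing.
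- (B1) $H$ is strictly increasing on $J$, and $q>0$ on the band.
- (B2) The functions $\alpha_{0j}$, $\alpha_{0j}'$ and $H'$ on $J$, and $q$ on the band, are continuous with values in $[1/A,A]$ for some $A\ge1$.
- (B3) On the band, $\operatorname{Var}(M(Y)|\mathbf x)=\sigma^2(\psi_0(\mathbf x))$ with $\sigma$ continuous and positive, and $\mathbf E[|M(Y)|^{2+r}|\mathbf x]$ is bounded for some $r>0$.

The first result removes the finite basis, the compact parameter set and the second moment from the theorem of Donohue et al. (2008).

**Theorem 3.** *Under (B0) and (B1), $\sup_{z\in I}|\hat\alpha(z)-\alpha_0(z)|\to0$ almost surely for every compact interval $I\subset J$.*

**Theorem 4.** *Assume (B0)–(B2) and $|M|\le A$. Let $I\subset J$ be a nondegenerate compact interval and let $z\in I$.*

*(i) There are $c,C>0$, depending only on $p,A,I,J$, such that for all $n$ and $0<y\le1$,*
$$\mathbf P\big(|\hat\alpha(z)-\alpha_0(z)|>y\big)\le Ce^{-cny^3},\qquad\mathbf P\big(\sup_I|\hat\alpha-\alpha_0|>y\big)\le Cy^{-1}e^{-cny^3}.$$

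*(ii) The resulting rates are minimax. Let $\mathcal N$ consist of the $\alpha\in\mathcal A$ that equal $\alpha_0$ outside $J$ and are $C^1$ on $J$ with $|\alpha'-\alpha_0'|\le1/(2A)$. Let $Y$ be $\psi(\mathbf x;\alpha)$ plus independent standard normal noise. With rank scores, (i) holds uniformly over $\alpha\in\mathcal N$. For some $c>0$ and all large $n$, every estimator $\tilde\alpha$ satisfies*
$$\sup_{\mathcal N}\mathbf P_\alpha\big(|\tilde\alpha(z)-\alpha(z)|\ge cn^{-1/3}\big)\ge c,\qquad\sup_{\mathcal N}\mathbf P_\alpha\big(\sup_I|\tilde\alpha-\alpha|\ge c(\log n/n)^{1/3}\big)\ge c.$$

To describe the limit law, fix $z\in J$ and put $\lambda_j=\alpha_{0j}'(z)/\alpha_{0j}(z)$. Let $\Sigma$ be the simplex of probability vectors in $\mathcal R^p$. Draw $u\in\Sigma$ with density proportional to
$$q\big(u_1\alpha_{01}(z),\dots,u_p\alpha_{0p}(z)\big)\sum_ku_k\lambda_k,$$
and set $V_j=u_j\lambda_j/\sum_ku_k\lambda_k$. The law $\mu$ of $V$ has a density on $\Sigma$. Write $\bar v=\mathbf EV$.

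Let $W$ be the continuous centered Gaussian field on $\mathcal R^p$ with $W(0)=0$ and the increments below, and define the drift $Q$:
$$\mathbf E\big(W(\gamma)-W(\tilde\gamma)\big)^2=\mathbf E|\langle V,\gamma-\tilde\gamma\rangle|,\qquad Q(\gamma)=\operatorname{Var}\langle V,\gamma\rangle.\tag{2}$$
A *path* is a coordinatewise nondecreasing map $\gamma:\mathcal R\to\mathcal R^p$ with $\langle\bar v,\gamma(s)\rangle=s$. Put $\mathbf 1=(1,\dots,1)$. A path is a *ground state* of a continuous function $w$ if $|\gamma(s)-s\mathbf 1|=o(|s|)$ as $|s|\to\infty$ and
$$\int\big[(Q+w)(\gamma^\circ(s))-(Q+w)(\gamma(s))\big]\,ds\ge0$$
for every path $\gamma^\circ$ that agrees with $\gamma$ outside a bounded set.

**Theorem 5.** *Assume (B0)–(B3), and let $g$ be the density of $\psi_0(\mathbf x)$, which is continuous on $J$.*

*(i) Almost surely $W$ has exactly one ground state $\Gamma$, and $\Gamma_1$ has exactly one zero $\tau$.*

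*(ii) Jointly in $j=2,\dots,p$,*
$$n^{1/3}\big(\hat\alpha_j(z)-\alpha_{0j}(z)\big)\ \xrightarrow{d}\ \alpha_{0j}'(z)\left(\frac{4\sigma^2(z)}{g(z)H'(z)^2}\right)^{1/3}\Gamma_j(\tau).$$

*(iii) For $j\ge2$, the variable $\Gamma_j(\tau)$ is symmetric, is not almost surely zero, and satisfies $\mathbf P(|\Gamma_j(\tau)|>y)\le Ce^{-cy^3}$ for all $y>0$. In particular it is not Gaussian.*

Thus $n^{-1/3}$ is the exact rate at every $\alpha_0$ satisfying the assumptions, even when the true contours are parallel. The limit does not depend on which maximizer is chosen. The link, the scores and the noise enter only through a scale factor.

As an example, take the surface $x_1+(x_1^2+4x_2)^{1/2}$ and the uniform design on the unit square, as in the simulations of Donohue et al. (2008). Let $M(y)=y$, with normal errors of variance $\sigma^2$. For $0<z<1$ we have $\alpha_{02}(z)=z^2$, $H(z)=2z$ and $g(z)=3z^2/2$. Hence
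$$n^{1/3}\big(\hat\alpha_2(z)-z^2\big)\xrightarrow{d}(16\sigma^2z/3)^{1/3}\,\Gamma_2(\tau),$$
where $V_1$ has density $\frac83(1+v)^{-3}$ on $(0,1)$ for every such $z$.

The theorems concern exact maximizers, and contours that lie wholly within the design region. They do not cover the grid search, and we give no algorithm for $p\ge3$.

## 5. APPENDIX

The letters $c,C$ denote positive constants that may change from line to line. We write $P_n$ for the empirical measure, $P$ for the law of an observation, and VW for van der Vaart & Wellner (1996). A simplex means a set $\Delta(a)$, the empty set, or the orthant.

### 5.1. CONSISTENCY

Let $\Pi$ be the distribution function of $\psi_0(\mathbf x)$. It is continuous, so $U=\Pi(\psi_0(\mathbf x))$ is uniform and $\alpha_0$ is almost surely tie-free. Let $S_t$ be the simplex on which $U\le t$. Put $m=H\circ\Pi^{-1}$, and on $J^*=\Pi(J)$ put $a=\alpha_0\circ\Pi^{-1}$. For $b\in(J^*)^p$ define
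$$S(b)=\Delta\big(a_1(b_1),\dots,a_p(b_p)\big),\qquad T(b)=PS(b),\qquad e(b)=|b-T(b)\mathbf 1|.$$
Then $S(t\mathbf 1)=S_t$, so the true contours form the diagonal, and $e$ measures departure from it. Let
$$\delta_n=\max_i|M_i-M(Y_i)|+\sup_{S,S'}|(P_n-P)(S\cap S')|,$$
with the supremum over simplices. Note that $\delta_n\ge1/(2n)$. The exponential inequality for bounded VC classes (VW, Theorem 2.14.9) gives
$$\mathbf P(\delta_n>y)\le Ce^{-cny^2}.\tag{3}$$

For a simplex $S$ choose $t_n=t_n(S)$ with $P_nS_{t_n}=P_nS$, so that $|t_n-PS|\le2\delta_n$. Define
$$K_n(S)=\frac1n\sum_iM_i(1_S-1_{S_{t_n}})(\mathbf x_i),\qquad D(S)=P\big[M(Y)(1_S-1_{S_{PS}})\big].$$
If $PS=t\in(0,1)$, subtracting $m(t)$ from $M(Y)$ shows that $D(S)=d(t,S)$, where
$$d(t,S)=P\big[\,|m(U)-m(t)|\,|1_S-1_{S_t}|\,\big].$$
In particular $D\ge0$.

For tie-free $\alpha$, let $S^\alpha_k$ be its simplex whose contour contains the design point of rank $k$. A point of rank $r$ lies in $n+1-r$ of these simplices. Therefore
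$$G_n(\alpha_0)-G_n(\alpha)=n\sum_{k=1}^nK_n(S_k^\alpha).\tag{4}$$

*Proof of Theorem 3.* Fix a compact interval $I^*\subset J^*$ and a small $\eta>0$. Let $c_0$ be the infimum of $d(t,S(b))$ over $t\in I^*$ and $|b-t\mathbf 1|=\eta$. Along any sequence converging to such a pair $(t,b)$, the integrand defining $d$ has a positive lower limit almost everywhere on the symmetric difference of $S(b)$ and $S_t$. That set has positive probability by (B1). Compactness and Fatou's lemma give $c_0>0$.

We claim that $PS=t\in I^*$ and $D(S)<c_0$ imply $S=S(b)$ with $|b-t\mathbf 1|<\eta$. If not, move the reciprocal intercepts linearly from those of $S_t$ to those of $S$, and stop when $|b-t\mathbf 1|=\eta$. The simplex reached lies between $S\cap S_t$ and $S\cup S_t$. Hence $D(S)\ge d(t,S(b))\ge c_0$, a contradiction.

Let $\delta_n'=\sup_S|K_n(S)-D(S)|$. Then $\delta_n+\delta_n'\to0$ almost surely, by (3), the Glivenko–Cantelli theorem for the VC class of functions $M(Y)1_S$, and the uniform continuity of $t\mapsto\int_0^tm$. Since $G_n(\hat\alpha)\ge G_n(\alpha_0)$, identity (4) gives $\sum_kD(S_k^{\hat\alpha})\le n\delta_n'$. So at most $n\delta_n'/c_0$ indices have $D(S_k^{\hat\alpha})\ge c_0$.

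On the other hand, each open subinterval of $I^*$ of length $\eta$ contains $PS_k^{\hat\alpha}$ for at least $n(\eta-4\delta_n)$ indices. When $\delta_n+\delta_n'$ is small, the claim applies to one of them. The simplices of $\hat\alpha$ are nested, so if $[t-\eta,t+\eta]\subset I^*$, the one of probability $t$ has intercepts between $a(t-2\eta)$ and $a(t+2\eta)$. Write it as $S(\hat b(t))$. It exists because probability varies continuously along $\hat\alpha$, and it is unique because $T$ is strictly increasing.

Since $I^*$ and $\eta$ were arbitrary, for each such pair there is a $c>0$ such that
$$\delta_n+\delta_n'\le c\quad\Longrightarrow\quad\hat b\text{ is defined on }I^*\text{ and }\sup_{t\in I^*}e(\hat b(t))\le\eta.\tag{5}$$
Finally, if $\hat b_1(s)=\Pi(z)$, then
$$\hat\alpha_j(z)-\alpha_{0j}(z)=a_j(\hat b_j(s))-a_j(\hat b_1(s)).\tag{6}$$
The theorem follows from (5), (6) and the continuity of $a$. □

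### 5.2. LOCAL ESTIMATES

From now on assume (B2). Define the noise process $N_n(b)=P_n[(M(Y)-m(U))1_{S(b)}]$.

**Lemma 6.** *With constants depending only on $p$ and $A$:*

*(i) For $t\in J^*$ and $b\in(J^*)^p$, the function $T$ is $C^1$, $c\le\partial_jT\le C$, and $c|b-t\mathbf 1|^2\le d(t,S(b))\le C|b-t\mathbf 1|^2$.*

*(ii) If $[t-6\ell,t+6\ell]\subset J^*$, $\delta_n\le\ell$ and $|b-t\mathbf 1|\le4\ell$, then, with $t_n=t_n(S(b))$,*
$$\big|K_n(S(b))-D(S(b))-N_n(b)+N_n(t_n\mathbf 1)\big|\le C\ell\delta_n.$$

*Proof.* (i) On the band write $x_j=u_j\alpha_{0j}(z)$ with $u\in\Sigma$. The Jacobian is $\big(\prod_j\alpha_{0j}(z)\big)\sum_ku_k\alpha_{0k}'(z)/\alpha_{0k}(z)$. It follows that $g$, $a_j'$, $m'$ and the joint density $\tilde q(r,u)$ of $(U,u)$ are continuous and lie between positive constants.

The point with coordinates $(r,u)$ lies in $S(b)$ exactly when $r\le\rho(u,b)$, where $\rho$ solves $\sum_ju_ja_j(\rho)/a_j(b_j)=1$. We have $\rho(u,t\mathbf 1)=t$ and
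$$\frac{\partial\rho}{\partial b_j}=\frac{u_ja_j(\rho)a_j'(b_j)/a_j(b_j)^2}{\sum_ku_ka_k'(\rho)/a_k(b_k)}\in[cu_j,Cu_j].\tag{7}$$
Moreover
$$T(b)=t+\int_\Sigma\int_t^{\rho}\tilde q\,dr\,du,\qquad d(t,S(b))=\int_\Sigma\int_t^{\rho}\big(m(r)-m(t)\big)\tilde q\,dr\,du.\tag{8}$$
This proves the assertions about $T$ and shows that $d(t,S(b))$ is comparable to $\int_\Sigma(\rho-t)^2du$. Always $|\rho-t|\le|b-t\mathbf 1|$. If $j$ maximizes $|b_j-t|$, then (7) gives $|\rho-t|\ge c|b-t\mathbf 1|$ on a fixed neighborhood of the $j$th vertex of $\Sigma$.

(ii) The function $f=1_{S(b)}-1_{S_{t_n}}$ has $P_nf=0$. It vanishes unless $t-6\ell<U\le t+6\ell$, an event of empirical measure at most $14\ell$. Replacing $M_i$ by $M(Y_i)$ in $K_n$ thus costs at most $14\ell\delta_n$, and leaves
$$N_n(b)-N_n(t_n\mathbf 1)+P_n\big[(m(U)-m(T(b)))f\big].$$
Where $f\ne0$,
$$m(U)-m(T(b))=m(t-6\ell)-m(T(b))+\int_{t-6\ell}^{t+6\ell}m'(r)\{U>r\}\,dr.$$
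So replacing $P_n$ by $P$ in the last term costs at most $C\ell\delta_n$. Replacing $t_n$ by $T(b)$ in that term then costs at most $C\delta_n^2$, and gives $D(S(b))$. □

We next put the sample problem and the limit problem in a common form. A path is a continuous, coordinatewise nondecreasing curve parametrized so that $T(b(s))=s$. Each *admissible* path carries a measure $\nu$, its *clock*, and has *action* $\int K(b(s))\,\nu(ds)$. An admissible path is *minimal* if no admissible replacement of a bounded piece, with the same endpoints, lowers the action of that piece.

- In the sample problem, $K(b)=K_n(S(b))$. A path is admissible if it is strictly increasing in every coordinate and tie-free. Its clock gives mass $1/n$ to each $s$ whose contour contains a design point. On intervals, $\nu$ differs from length by at most $2\delta_n$. By (4), $\hat b$ is minimal.
- In the limit problem, $T(b)=\langle\bar v,b\rangle$ and $K$ is $\Lambda_w(b)=Q(b)+w(b)-w(T(b)\mathbf 1)$. All paths are admissible and $\nu$ is Lebesgue measure. Ground states of $w$ are minimal. Also $Q(b)=\mathbf E\langle V,b-T(b)\mathbf 1\rangle^2$ is comparable to $e(b)^2$, since the support of $\mu$ spans $\mathcal R^p$.

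In the sample problem, any path whose endpoints are tie-free and strictly ordered in every coordinate is a uniform limit of admissible paths with those endpoints. To see this, mix it slightly with the straight segment to make it strictly increasing. Then pass to reciprocal intercepts and inscribe a fine polygon. In these coordinates ties occur on finitely many affine subspaces of codimension two, and a small generic displacement of the inner vertices avoids them.

**Lemma 7.** *For each $L\ge1$ there is an $\varepsilon\in(0,1/4]$ with the following property in both problems. Put $\kappa=\varepsilon^5$. Suppose that on the box $|b-t\mathbf 1|\le4\ell$,*
$$\partial_jT\ge1/L,\qquad e^2/L-\kappa\ell^2\le K\le Le^2+\kappa\ell^2,$$
*and that clocks differ from length by at most $\kappa\ell$ on intervals. If a minimal path has $e\le2\varepsilon\ell$ on $[t-2\ell,t+2\ell]$, then it has $e\le\varepsilon\ell$ on $[t-\ell,t+\ell]$.*

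*Proof.* Constants here depend only on $L$. Paths in the box are $L$-Lipschitz, so $e(s)=e(b(s))$ is $(L+1)$-Lipschitz.

Suppose that $s_1\in[t-2\ell,t-\ell]$ and $s_2\in[t+\ell,t+2\ell]$ satisfy $e(s_1),e(s_2)\le\beta\ell$, with $\beta\le1/2$. Join
$$b(s_1),\qquad(s_1+\beta\ell)\mathbf 1,\qquad(s_2-\beta\ell)\mathbf 1,\qquad b(s_2)$$
by segments. The resulting path has $e\le2\beta\ell$ on two intervals of length $\beta\ell$, and $e=0$ between them. Comparison with its admissible approximations gives $\int_{s_1}^{s_2}e(s)^2\nu(ds)\le C(\beta^3+\kappa)\ell^3$. The supremum and total variation of $e(s)^2$ are at most $C\ell^2$, so integration by parts replaces $\nu$ by length at a cost of $C\kappa\ell^3$. Thus
$$\int_{s_1}^{s_2}e(s)^2\,ds\le C_1(\beta^3+\kappa)\ell^3.\tag{9}$$

First take $s_1=t-2\ell$, $s_2=t+2\ell$ and $\beta=2\varepsilon$. The integral is at most $9C_1\varepsilon^3\ell^3$, so each of the two outer intervals contains a point with $e\le3C_1^{1/2}\varepsilon^{3/2}\ell$. Applying (9) at these points gives
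$$\int_{t-\ell}^{t+\ell}e(s)^2\,ds\le C_2\varepsilon^{9/2}\ell^3.$$
If $e>\varepsilon\ell$ somewhere in $[t-\ell,t+\ell]$, the Lipschitz bound makes this integral at least $\varepsilon^3\ell^3/(8L+8)$. For small $\varepsilon$ this is impossible. □

### 5.3. RATES

Fix $\ell_0>0$ such that the closed $6\ell_0$-neighborhood of $\Pi(I)$ lies in $J^*$. Take $L$ from Lemma 6(i), and $\varepsilon,\kappa$ from Lemma 7. Let $E_0$ be the event that $\hat b$ is defined with $e\le2\varepsilon\ell_0$ within distance $2\ell_0$ of $\Pi(I)$. For $t\in\Pi(I)$ put
$$\omega(t,\ell)=\sup_{|b-t\mathbf 1|\le6\ell}|N_n(b)-N_n(t\mathbf 1)|.$$

Let $\ell=2^{-k}\ell_0$. Suppose that $E_0$ occurs, that $\delta_n\le c\ell$ for a small enough $c$, and that $\omega(t,\ell')\le\kappa\ell'^2/4$ for $\ell'=\ell_0,\ell_0/2,\dots,\ell$. By Lemma 6 we may apply Lemma 7 at each of these scales in turn, and we obtain
$$e(\hat b(s))\le\ell/4\qquad\text{for }|s-t|\le\ell.\tag{10}$$

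For a VC class with envelope $F$ we have $\mathbf E\sup_f|(P_n-P)f|^2\le CPF^2/n$ (VW, Theorem 2.14.1). The class defining $\omega$ has envelope $|M(Y)-m(U)|\{|U-t|\le6\ell\}$. So if $M$ is bounded, or if (B3) holds,
$$\mathbf E\,\omega(t,\ell)^2\le C\ell/n.\tag{11}$$

*Proof of Theorem 4.* (i) For bounded $M$, the bound (3) also holds for $\delta_n'$. By Lemma 6(i), the constant in (5) needed for $E_0$ depends only on $p,A,I,J$. Hence $\mathbf P(E_0^c)\le Ce^{-cn}$.

The class defining $\omega=\omega(t,\ell)$ is uniformly bounded, with variances at most $C\ell$. Talagrand's (1996) inequality gives
$$\mathbf P(\omega>\mathbf E\omega+y)\le C\exp\left(-\frac{cny^2}{\ell+\mathbf E\omega+y}\right).$$
With (11), this yields $\mathbf P(\omega>\kappa\ell^2/4)\le Ce^{-cn\ell^3}$. Summing over the scales and using (3), we find that (10) fails with probability at most $Ce^{-cn\ell^3}$. These bounds are trivial when $n\ell^3$ is bounded.

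When (10) holds, the range of $\hat b_1$ on $[t-\ell,t+\ell]$ contains $[t-\ell/2,t+\ell/2]$. By (6), $|\hat\alpha(z)-\alpha_0(z)|\le C\ell$ whenever $|\Pi(z)-t|\le\ell/2$. Take the largest scale $\ell$ with $C\ell\le y$. The choice $t=\Pi(z)$ gives the first inequality, and a union over $O(1/\ell)$ centers gives the second.

(ii) All members of $\mathcal N$ have the same band. With rank scores, $H'(z)$ is the expectation of the $N(0,2)$ density at $z-\psi(\mathbf x;\alpha)$. It lies between positive constants, uniformly over $z\in J$ and $\alpha\in\mathcal N$. So (i) applies with a common value of $A$.

Add $\ell\,\zeta((\cdot-z)/\ell)$ to $\alpha_{02}$, where $\zeta$ is smooth and supported in $(-1,1)$, with $\zeta(0)>0$ and $|\zeta'|\le1/(2A)$. For small $\ell$ the result lies in $\mathcal N$. Levels change only where $|\psi_0-z|\le\ell$, and there by at most $2\ell$. The Kullback–Leibler divergence between the two sample laws is therefore at most $Cn\ell^3$, while the curves differ by $\zeta(0)\ell$ at $z$.

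Le Cam's two-point bound with $\ell=n^{-1/3}$ gives the first claim. For the second, place $N\asymp1/\ell$ disjoint bumps in $I$, with $\ell=c(\log n/n)^{1/3}$. For small $c$ each divergence is below $(\log N)/10$, and Fano's bound applies (Tsybakov, 2009, Theorems 2.2 and 2.5). □

### 5.4. UNIQUENESS IN THE LIMIT PROBLEM

In this subsection $L,\varepsilon,\kappa$ refer to the limit problem. We use the Lévy–Chentsov representation
$$W(\gamma)=\int\big(\{r\le\langle v,\gamma\rangle\}-\{r\le0\}\big)\,\Xi(dr,dv),$$
where $\Xi$ is Gaussian white noise on $\mathcal R\times\Sigma$ with intensity $dr\,\mu(dv)$. Translating $\Xi$ in $r$ replaces $W$ by $W(\cdot+s\mathbf 1)-W(s\mathbf 1)$, and these translations are mixing. Also $W(\ell\,\cdot)$ has the law of $\ell^{1/2}W$.

Call $s$ an *$\eta$-gate* of $w$ if
$$\sup_{|\gamma-s\mathbf 1|\le4\ell}|w(\gamma)-w(s\mathbf 1)|\le\kappa\ell^2/2\qquad\text{for all }\ell\ge\eta.$$
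Call the gate *strict* if this holds with $\kappa/4$ in place of $\kappa/2$. A ground state has $e\le2\varepsilon\ell$ on $[s-2\ell,s+2\ell]$ for all large $\ell$. Descending through the scales $2^k\eta$ with Lemma 7, we see that at an $\eta$-gate $s$,
$$\text{every ground state of }w\text{ has }e\le\eta/4\text{ on }[s-\eta,s+\eta].\tag{12}$$
The supremum of $|W|$ over the unit cube has a Gaussian tail. Scaling and a sum over dyadic scales give
$$\mathbf P(0\text{ is not a strict }y\text{-gate of }W)\le Ce^{-cy^3}.\tag{13}$$

**Lemma 8.** *Almost surely $W$ has at most one ground state.*

*Proof.* *Step 1: arbitrarily narrow gates.* Fix $\eta>0$. By (13), for large $R$ the origin is a strict $R$-gate with probability at least $1/2$. The event $\sup_{|\gamma|\le4R}|W(\gamma)|\le\kappa\eta^2/4$ also has positive probability, because a centered Gaussian measure on a separable Banach space charges every ball about zero (Bogachev, 1998).

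Under a centered Gaussian law, closed symmetric convex sets are nonnegatively correlated (Royen, 2014). Both events are decreasing limits of such sets in finite dimensions, so their intersection has positive probability. On it the origin is a strict $\eta$-gate. By the ergodic theorem, there are almost surely strict $(1/k)$-gates $s_k^-\to-\infty$ and $s_k^+\to\infty$. Fix such a realization.

*Step 2: a perturbation.* Let $\chi(r,v)$ be bounded and measurable, and zero for $|r|>R_0$. Put
$$\phi(\gamma)=\iint\chi(r,v)\big(\{r\le\langle v,\gamma\rangle\}-\{r\le0\}\big)\,dr\,\mu(dv).$$
By the Cameron–Martin theorem, $W+\theta\phi$ and $W$ have equivalent laws for each real $\theta$. The function $\phi$ is bounded, and it is constant on the box $|\gamma-s\mathbf 1|\le4\ell$ whenever $4\ell\le|s|-R_0$. Hence, for every $\theta$, the points $s_k^\pm$ are $(1/k)$-gates of $W+\theta\phi$ for all large $k$.

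For a path with $e(\gamma(s))=o(|s|)$ define
$$\Phi(\gamma)=\int\big[\phi(\gamma(s))-\phi(s\mathbf 1)\big]ds,\qquad\mathcal E_k(\gamma)=\int_{s_k^-}^{s_k^+}\Lambda_W(\gamma(s))\,ds.$$
The first integrand has bounded support. Let $\gamma$ be a ground state of $W+\theta\phi$, and let the path $\gamma^\circ$ agree outside a bounded set with a ground state of some $W+\theta'\phi$. We claim that, as $k\to\infty$,
$$\mathcal E_k(\gamma)+\theta\Phi(\gamma)\le\mathcal E_k(\gamma^\circ)+\theta\Phi(\gamma^\circ)+o(1).\tag{14}$$

Indeed, for large $k$, (12) gives the coordinatewise inequalities
$$\gamma(s_k^--1/k)\le\gamma^\circ(s_k^-),\qquad\gamma^\circ(s_k^+)\le\gamma(s_k^++1/k).$$
So we may insert the piece of $\gamma^\circ$ on $[s_k^-,s_k^+]$ into $\gamma$ by two straight segments of duration $1/k$. On these segments, and on the pieces of $\gamma$ they replace, $|\Lambda_{W+\theta\phi}|\le Ck^{-2}$. Minimality of $\gamma$ gives (14).

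*Step 3: no ties.* Let $\gamma$ and $\gamma^\circ$ be ground states for $\theta$ and $\theta'$ respectively, with $\theta<\theta'$. Adding (14) to the same inequality with the roles reversed gives $\Phi(\gamma^\circ)\le\Phi(\gamma)$. Thus the open intervals spanned by the values of $\Phi$ on ground states are disjoint for different $\theta$. Only countably many of them can be nonempty.

Let $\mathcal B$ be the set of continuous functions having two ground states with different values of $\Phi$. The ground state relation is Borel for locally uniform convergence, so $\mathcal B$ is analytic and hence universally measurable. By Fubini's theorem, $\mathbf P(W+\theta\phi\in\mathcal B)=0$ for almost every $\theta$. Equivalence of laws gives $\mathbf P(W\in\mathcal B)=0$.

*Step 4: separation.* For a ground state $\gamma$ and a vector $v\in\Sigma$ with positive coordinates, let $s_\gamma(\cdot,v)$ be the inverse of the increasing homeomorphism $s\mapsto\langle v,\gamma(s)\rangle$. It is bounded for bounded $r$, uniformly in $v$, and
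$$\Phi(\gamma)=\iint\chi(r,v)\big(r-s_\gamma(r,v)\big)\,dr\,\mu(dv).$$
Apply Step 3 with $\chi$ ranging over the indicators of bounded rational boxes. Almost surely, any two ground states then have the same $s_\gamma$ almost everywhere, and so the same function $\langle v,\gamma(\cdot)\rangle$ for $\mu$-almost every $v$. These $v$ span $\mathcal R^p$, so the ground states coincide. □

### 5.5. THE LIMIT LAW

*Proof of Theorem 5.* Put $t=\Pi(z)$, $\sigma=\sigma(z)$ and $h=(4\sigma^2/(nm'(t)^2))^{1/3}$, so that $m'(t)h^2/2=\sigma(h/n)^{1/2}$. Define
$$W_n(\gamma)=\frac{N_n(t\mathbf 1+h\gamma)-N_n(t\mathbf 1)}{\sigma(h/n)^{1/2}},\qquad\gamma_n(s)=\frac{\hat b(t+hs)-t\mathbf 1}{h}.$$
These are defined on any given compact set with probability tending to one.

*Step 1: the field.* By (7), the gradient of $\rho(u,\cdot)$ at $t\mathbf 1$ is the vector $V$ of Section 4, and $\tilde q(t,\cdot)$ is the density of $u$ used there. By (8), uniformly on compact sets,
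$$\frac{T(t\mathbf 1+h\gamma)-t}{h}\to\langle\bar v,\gamma\rangle,\qquad\frac{D(S(t\mathbf 1+h\gamma))}{m'(t)h^2/2}\to Q(\gamma).$$
The same coordinates and (B3) show that the increment variances of $W_n$ converge to those in (2), uniformly on compact sets.

On $|\gamma|\le R$, the process $W_n$ is an empirical process over a VC class of bounded index, with envelope $|M(Y)-m(U)|\{|U-t|\le Rh\}/(\sigma h^{1/2})$. This envelope has bounded second moment, and it satisfies Lindeberg's condition by (B3), since $nh\to\infty$. These are the hypotheses of the central limit theorem for changing classes (VW, Theorem 2.11.22). Hence $W_n$ converges weakly to $W$, locally uniformly.

Since $\delta_n=o_P(h)$, Lemma 6(ii) and the asymptotic equicontinuity of $W_n$ give, uniformly on compact sets,
$$\frac{K_n(S(t\mathbf 1+h\gamma))}{m'(t)h^2/2}=\Lambda_{W_n}(\gamma)+o_P(1).\tag{15}$$

*Step 2: tightness.* Let $I\subset J$ be a compact neighborhood of $z$. Apply (10) with center $t+hs$ and a scale $\ell\in(hy/2,hy]$. We have $\mathbf P(E_0)\to1$ by (5). By (11), the condition on $\omega$ fails at scale $\ell'$ with probability at most $C/(n\ell'^3)$. Therefore
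$$\limsup_n\mathbf P\big(|\gamma_n(s)-s\mathbf 1|>y\big)\le Cy^{-3},$$
with $C$ independent of $s$. The $\gamma_n$ are uniformly Lipschitz, so every subsequence has a further subsequence along which $(W_n,\gamma_n)$ converges weakly to some $(W,\gamma)$.

The limit $\gamma$ is a path and inherits the last bound. The Borel–Cantelli lemma at integers $s$, with $y=|s|^{1/2}$, and the Lipschitz property show that $|\gamma(s)-s\mathbf 1|=o(|s|)$ almost surely.

*Step 3: identification.* By almost sure representation (VW, Theorem 1.10.4), we may assume that this convergence, the approximation (15) and $\delta_n/h\to0$ all hold almost surely. Let $\gamma^\circ$ be a path equal to $\gamma$ outside $[-R,R]$, with $R$ so large that $\gamma(-R)<\gamma(R)$ in every coordinate.

Apply an increasing affine map to each coordinate of $\gamma^\circ$ so that its endpoints become $\gamma_n(\pm R)$. These maps tend to the identity. Reparametrize, and approximate by an admissible path as in Section 5.2. This gives competitors to $\gamma_n$ that converge uniformly to $\gamma^\circ$ on $[-R,R]$.

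All rescaled clocks differ from length by at most $2\delta_n/h$ on intervals. By (15) and the continuity of $\Lambda_W$, the rescaled actions of $\gamma_n$ and of its competitors converge to the actions of $\gamma$ and $\gamma^\circ$. Since $\hat b$ is minimal, $\gamma$ is a ground state of $W$. This proves existence. By Lemma 8, $\gamma=\Gamma$, so the whole sequence $\gamma_n$ converges weakly to $\Gamma$.

*Step 4: evaluation at $z$.* By uniqueness, $\Gamma(s+\cdot)-s\mathbf 1$ is the ground state of the translated field, so it has the law of $\Gamma$. The probability that $\Gamma_1$ takes the value $y$ on a nondegenerate interval is therefore independent of $y$. There are only countably many such values, so this probability is zero by Fubini's theorem. Since $\Gamma_1$ is continuous, nondecreasing and onto, (i) follows.

If $\tau_n$ is the zero of $\gamma_{n1}$, the continuous mapping theorem gives $\gamma_n(\tau_n)\xrightarrow{d}\Gamma(\tau)$. By (6),
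$$\hat\alpha_j(z)-\alpha_{0j}(z)=a_j\big(t+h\gamma_{nj}(\tau_n)\big)-a_j(t).$$
Substituting $a_j'(t)=\alpha_{0j}'(z)/g(z)$ and $m'(t)=H'(z)/g(z)$ proves (ii).

*Step 5: properties of the limit.* The field $W(-\,\cdot)$ has the law of $W$, and its ground state is $-\Gamma(-\,\cdot)$. This gives symmetry. If the origin is a $y$-gate, then (12) gives $|\tau|\le y$ and $|\Gamma_j(\tau)|\le y/2$. The tail bound follows from (13).

Finally, suppose that $\Gamma_j(\tau)=0$ almost surely for some $j\ge2$. By translation invariance, $(\Gamma_1,\Gamma_j)$ passes through $(y,y)$ for every rational $y$. By monotonicity, $\Gamma$ then lies in the hyperplane $\mathcal H$ on which $\gamma_j=\gamma_1$.

In the proof of Lemma 8 take $\chi(r,v)=\{|r|\le1\}\chi_0(v)$, where
$$\chi_0(V)=V_j-\mathbf E\big[V_j\mid V_k,\ k\ne1,j\big].$$
Since $\mu$ has a density, $\mathbf E\chi_0(V)^2>0$. For $\gamma\in\mathcal H$, the quantity $\langle V,\gamma\rangle$ is a function of the conditioning variables, so $\phi=0$ on $\mathcal H$. On $[-1,1]^p$ we have $\phi(\gamma)=\mathbf E[\chi_0(V)\langle V,\gamma\rangle]$.

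Let $\zeta\ge0$ be a nonzero smooth function supported in $(-1,1)$, and let $\mathbf e_j$ be the $j$th unit vector. If $\zeta'$ is small, then $s\mathbf 1+\zeta(s)(\mathbf e_j-\bar v_j\mathbf 1)$, for $|s|\le1$, is a path from $-\mathbf 1$ to $\mathbf 1$. Join its ends to $\Gamma(\pm R)$, for large $R$, by segments in $\mathcal H$, and continue along $\Gamma$. The resulting path $\gamma^\circ$ satisfies
$$\Phi(\gamma^\circ)=\mathbf E\chi_0(V)^2\int\zeta>0.$$
The difference $B=\mathcal E_k(\gamma^\circ)-\mathcal E_k(\Gamma)$ is finite and constant for large $k$.

By equivalence of laws, almost surely, for every negative integer $\theta$, the field $W+\theta\phi$ has a ground state $\Gamma^\theta$ lying in $\mathcal H$. Thus $\Phi(\Gamma^\theta)=0$, and two applications of (14) give
$$\mathcal E_k(\Gamma)\le\mathcal E_k(\Gamma^\theta)+o(1)\le\mathcal E_k(\gamma^\circ)+\theta\Phi(\gamma^\circ)+o(1).$$
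So $B+\theta\Phi(\gamma^\circ)\ge0$ for every negative integer $\theta$, which is impossible. This completes (iii). □
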